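\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cay}{\operatorname{cay}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{On the ordering of time-symmetric coordinates of the second kind
in the orthogonal group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rotation close to the identity can be written as a palindromic product
of rotations in the $\frac12n(n-1)$ coordinate planes. Celledoni and
Iserles used these \emph{time-symmetric coordinates of the second kind}
to approximate $\exp B$ for $B\in\so(n)$. Their order conditions can be
solved for any ordering of the planes. We ask which orderings give
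coordinates that remain valid far from the identity.

We prove that the angles in $(-\frac\pi2,\frac\pi2)$ form a chart on the
set of all rotations without the eigenvalue $-1$ if and only if every
initial segment of the ordering is a threshold graph. In that case
$\exp B$ has smooth coordinates throughout the ball $\|B\|_2<\pi$. For
every other ordering the radius of the largest such ball is at most
$\frac\pi2$, and for the worst orderings it is of exact order $n^{-1/2}$.
For each $n\ge6$ there is an ordering which misses an open set of
rotations altogether. Finally, for $n\ge4$ we find the largest radius of
uniform convergence that any ordering can give to the series for the
angles. It does not depend on $n$, its numerical value is about $2.866$,
and the lexicographic ordering attains it.
\end{abstract}

\section{Introduction}

Lie-group methods for differential equations spend much of their effort
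on matrix exponentials, and they can use an approximation to the
exponential only if it stays in the group. One way to ensure this is to
multiply together exponentials of the elements of a basis, that is, to
work in canonical coordinates of the second kind (Wei \& Norman 1964).
Celledoni \& Iserles (2001) turned this idea into approximants of
arbitrary order. For the algebra $\so(n)$ of real skew-symmetric
matrices they use the basis
\[
  F_{i,j}=e_ie_j^\top-e_je_i^\top,\qquad 1\le i<j\le n,
\]
whose exponentials are plane rotations, and they obtain time symmetry by
arranging the factors in a palindrome. Thus, let $d=\frac12n(n-1)$, let
$\sigma=(p_1,\dots,p_d)$ be an \emph{ordering} of the pairs $\{i,j\}$,
and let $V_1,\dots,V_d$ be the corresponding basis elements. The
coordinate map is
\begin{equation}\label{eq:psi}
  \Psi(\theta)=G_1G_2\cdots G_d\,G_d\cdots G_2G_1,\qquad
  G_r=\exp(\theta_rV_r).
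\end{equation}
It obeys $\Psi(-\theta)=\Psi(\theta)^{-1}$. An approximant is obtained
by expanding the solution of $\Psi(\theta)=\exp B$ in powers of $B$ and
truncating the series.

Celledoni and Iserles implement this construction for a single ordering,
and mention that the effect of other orderings on the operation count is
unknown. In this paper we put a more basic question about the same
choice. Near the identity all $d!$ orderings give valid coordinates.
\emph{Which of them give coordinates on the whole group, and how much is
lost by choosing one of the others?}

The answer to the first part is combinatorial. The map $\Psi$ is a
diffeomorphism from the cube $(-\frac\pi2,\frac\pi2)^d$ onto the domain
of the principal logarithm in $\SO(n)$ if and only if, among any four
indices, the first three pairs to appear form a star or a triangle.
Equivalently, every initial segment of $\sigma$ is a threshold graph. We
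prove this in Section~3, where we also find the Jacobian and an explicit
inverse. The ordering of Celledoni and Iserles passes the test. The
round-robin orderings which are customary for applying rotations in
parallel fail it for all $n\ge4$.

The loss is measured in Section~4 by the radius of the largest ball, in
the spectral norm, on which $\exp B$ has smooth coordinates. For $n\ge3$
it equals $\pi$ if the ordering passes the test, and is at most
$\frac\pi2$ otherwise. Its least value over all orderings lies between
$\frac25n^{-1/2}$ and $18n^{-1/2}$, and for a random ordering it tends
to zero in probability. In Section~5 we turn to the series itself. For
$n\ge4$, the best radius of uniform convergence over all orderings is a
constant $\rho<\pi$, defined by a scalar problem, whose numerical value
is about $2.866$. It is attained by the lexicographic ordering, for
which we bound the error at every order. In Section~6 we show that, for
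$n\ge6$, a bad ordering can leave an open set of rotations with no real
coordinates at all. All our results concern $\so(n)$ with the above
basis.

Orderings have been studied before from other points of view. Owren \&
Marthinsen (2001) consider non-symmetric coordinates, and single out
\emph{admissible ordered bases}, for which the differential of the
coordinate map is cheap to invert. Zanna \& Munthe-Kaas (2002) construct
symmetric approximants from generalized polar decompositions. Global
parametrization by plane rotations in one particular order goes back to
Hurwitz (see Diaconis \& Forrester 2017), and Jarlskog (2005) uses
palindromic products for symmetric unitary matrices. The work closest in
spirit to ours comes from quantum chemistry. Evangelista, Chan \&
Scuseria (2019) prove that a family of orderings of a product of
excitation exponentials reaches every fermionic state, and exhibit an
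ordering that does not. Their principle is that an amplitude, once
eliminated, must not reappear. This is also the principle of Gaussian
elimination without fill-in (Golumbic \& Goss 1978), and we use it too.
For the lexicographic ordering alone, the existence of our chart is akin
to the classical parametrization of a Bruhat cell by a reduced word. We
know of no earlier characterization of the good orderings for
\eqref{eq:psi}, and of no earlier bounds on the range of these
coordinates. The model for a sharp bound of this kind is the theorem of
Moan \& Niesen (2008) on the Magnus series.

\section{Time-symmetric coordinates and the Cayley transform}

Throughout, $n\ge2$ and $\|\cdot\|$ is the spectral norm. Replacing
$V_r$ by $-V_r$ only changes the sign of $\theta_r$, so we are free to
relabel the indices. Let
\[
  \mathcal Q=(-\tfrac\pi2,\tfrac\pi2)^d,\qquad
  \Omega=\{U\in\SO(n):\det(I+U)\ne0\}.
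\]
The cube $\mathcal Q$ is the natural range of the angles. Indeed,
$\exp(\pi V_r)$ is a diagonal matrix of signs, so adding $\pi$ to
$\theta_r$ has the same effect on \eqref{eq:psi} as reversing the signs
of some later angles. Hence $\Psi(\RR^d)=\Psi(\overline{\mathcal Q})$.

The set $\Omega$ is open and dense in $\SO(n)$. The exponential is an
analytic diffeomorphism of $\{B\in\so(n):\|B\|<\pi\}$ onto $\Omega$, and
the Cayley transform $\cay C=(I+C)(I-C)^{-1}$ is an analytic
diffeomorphism of $\so(n)$ onto $\Omega$. Moreover,
\begin{equation}\label{eq:cay}
  \exp B=\cay(\tanh\tfrac12B),\qquad
  \det\tfrac12(I+\cay C)=\frac1{\det(I+C)}.
\end{equation}
The product \eqref{eq:psi} is built from the centre outwards by steps of
the form $W\mapsto GWG$. Such a step becomes very simple in terms of
$C$.

\begin{lemma}\label{lem:step}
Let $C=(c_{k,l})\in\so(n)$ and $G=\exp(\theta F_{i,j})$, and suppose
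that $c_{i,j}=0$ and $|\theta|<\frac\pi2$. Then
$G\,(\cay C)\,G=\cay\tilde C$, where, for $k,l\notin\{i,j\}$,
\begin{equation}\label{eq:step}
\begin{aligned}
  \tilde c_{i,j}&=\tan\theta,\qquad
  \tilde c_{i,k}=c_{i,k}\sec\theta,\qquad
  \tilde c_{j,k}=c_{j,k}\sec\theta,\\
  \tilde c_{k,l}&=c_{k,l}+(c_{i,k}c_{j,l}-c_{i,l}c_{j,k})\tan\theta.
\end{aligned}
\end{equation}
If $M=\frac12(G+G^{-1})+\sin\theta\,F_{i,j}C$, then
$\det M=\cos^2\theta$ and
\begin{equation}\label{eq:M}
  I+\tilde C=G(I+C)M^{-1},\qquad
  I-\tilde C^2=M^{-\top}(I-C^2)M^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Write $G^{\pm1}=X\pm Y$ with $Y=\sin\theta\,F_{i,j}$. Then $M=X+YC$, and
with $N=Y+XC$ we have $G^{\pm1}(I\pm C)=M\pm N$. Hence
\[
  G\,(\cay C)\,G=(M+N)(M-N)^{-1}.
\]
Put the indices $i,j$ first and let
$J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Then
\[
  C=\begin{bmatrix}O&Z\\-Z^\top&D\end{bmatrix},\quad
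  M=\begin{bmatrix}\cos\theta\,I&\sin\theta\,JZ\\O&I\end{bmatrix},\quad
  N=\begin{bmatrix}\sin\theta\,J&\cos\theta\,Z\\-Z^\top&D\end{bmatrix}.
\]
Thus $\det M=\cos^2\theta\ne0$, and $G\,(\cay C)\,G=\cay\tilde C$ with
\[
  \tilde C=NM^{-1}=
  \begin{bmatrix}\tan\theta\,J&\sec\theta\,Z\\
  -\sec\theta\,Z^\top&D+\tan\theta\,Z^\top JZ\end{bmatrix}.
\]
This is \eqref{eq:step}. The first identity in \eqref{eq:M} follows from
$I+\tilde C=(M+N)M^{-1}$, and the second from
$(I+C)^\top(I+C)=I-C^2$.
\end{proof}

The equations \eqref{eq:step} can be solved in turn for $\theta$, for
the rows $i$ and $j$ of $C$, and for the remaining entries. Read in this
direction they describe an elimination, which removes the entry $(i,j)$
of $\tilde C$. The quadratic term is the fill-in.

\section{Choosing an ordering}

An \emph{obstruction} in $\sigma$ consists of four distinct indices
$i,j,k,l$ such that both of $\{i,j\}$ and $\{k,l\}$ precede both of
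$\{i,k\}$ and $\{j,l\}$. We call $\sigma$ a \emph{threshold ordering} if
it has no obstruction. The name comes from the threshold graphs of
Chv\'atal \& Hammer (1977), which are the graphs without four distinct
vertices such that $ij,kl$ are edges and $ik,jl$ are not. Thus $\sigma$
is a threshold ordering exactly when each of the edge sets
$\{p_1,\dots,p_r\}$ is a threshold graph.

The six pairs on four indices fall into three perfect matchings, and an
obstruction occurs when one matching is finished before another is
begun. So it is also equivalent to ask that, on any four indices, the
first three pairs form a star or a triangle. For $n\le3$ every ordering
qualifies, and for $n=4$ there are $288$ threshold orderings out of
$720$.

We denote by $\mu_r$ the number of pairs that precede $p_r$ and share an
index with it, and by $\mathrm d\Psi$ the matrix whose columns are the
$\Psi^{-1}\partial\Psi/\partial\theta_r$, expanded in the basis
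$V_1,\dots,V_d$.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\sigma$ is a threshold ordering.
\item[(b)] $\Psi$ is an analytic diffeomorphism of $\mathcal Q$ onto
  $\Omega$.
\item[(c)] $\Psi$ is one-to-one on $\mathcal Q$.
\item[(d)] $\Psi$ has no critical point in $\mathcal Q$.
\item[(e)] $\Psi(\mathcal Q)\subseteq\Omega$.
\end{enumerate}
If they hold, then $\Psi(\overline{\mathcal Q})=\SO(n)$ and, for all
real $\theta$,
\begin{equation}\label{eq:det}
  \det\tfrac12(I+\Psi(\theta))=\prod_{r=1}^d\cos^2\theta_r,\qquad
  |\det\mathrm d\Psi(\theta)|=2^d\prod_{r=1}^d|\cos\theta_r|^{\mu_r}.
\end{equation}
\end{theorem}

\begin{proof}
Assume (a). Let $\mathcal S_r$ be the span of $V_r,\dots,V_d$, with
$\mathcal S_{d+1}=\{O\}$, and let $p_r=\{i,j\}$. We claim that
\eqref{eq:step} defines an analytic diffeomorphism
\begin{equation}\label{eq:layer}
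  (-\tfrac\pi2,\tfrac\pi2)\times\mathcal S_{r+1}\to\mathcal S_r,\qquad
  (\theta_r,C)\mapsto\tilde C.
\end{equation}
Apart from the entries $(i,j)$ and $(j,i)$, the rows $i$ and $j$ of $C$
and of $\tilde C$ vanish in the same places. Now let $\{k,l\}$ be
disjoint from $p_r$ and precede it. Since there is no obstruction, one
of $\{i,k\},\{j,l\}$ precedes $p_r$, and so does one of
$\{i,l\},\{j,k\}$. If either $C\in\mathcal S_{r+1}$ or
$\tilde C\in\mathcal S_r$, it follows that
$c_{i,k}c_{j,l}=c_{i,l}c_{j,k}=0$, hence $\tilde c_{k,l}=c_{k,l}=0$. So
both \eqref{eq:step} and its inverse respect the subspaces in
\eqref{eq:layer}, and the claim is proved. Composing these maps for
$r=d,\dots,1$ gives an analytic diffeomorphism $\theta\mapsto C$ of
$\mathcal Q$ onto $\so(n)$ with $\Psi(\theta)=\cay C$. This proves (b).
The compact set $\Psi(\overline{\mathcal Q})$ contains $\Omega$, so it
is all of $\SO(n)$.

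By \eqref{eq:M}, the final matrix $C$ obeys
$\det(I+C)=\prod_r\sec^2\theta_r$. With \eqref{eq:cay} this gives the
first formula in \eqref{eq:det} on $\mathcal Q$. The Jacobian matrix of
\eqref{eq:layer} is triangular. Since $2n-4-\mu_r$ later pairs meet
$p_r$, its determinant has modulus $(\sec\theta_r)^{2n-2-\mu_r}$. For
$U=\cay C$ we have
\[
  U^{-1}\mathrm dU=2(I+C)^{-1}\,\mathrm dC\,(I+C)^{-\top},
\]
and the map $A\mapsto LAL^\top$ on $\so(n)$ has determinant
$(\det L)^{n-1}$. The Cayley transform therefore contributes the factor
$2^d\prod_r(\cos\theta_r)^{2n-2}$, and the second formula follows on
$\mathcal Q$. Both formulae extend to $\RR^d$ by analyticity.

Clearly (b) implies (c), (d) and (e). It remains to show that these
three fail if there is an obstruction. We may assume that $\{1,2\}$ and
$\{3,4\}$ precede $\{1,3\}$ and $\{2,4\}$. Set all other angles to zero
and restrict attention to $\RR^4$. The matrices
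\[
  P=F_{1,2}+F_{3,4},\qquad Q_\pm=F_{1,3}\pm F_{2,4}
\]
obey $P^2=Q_\pm^2=-I$ and $PQ_\pm=\pm Q_\pm P$. With
$\theta_{1,2}=\theta_{3,4}=a$ and $\theta_{1,3}=-\theta_{2,4}=b$,
\begin{equation}\label{eq:lock}
  \Psi=e^{aP}e^{2bQ_-}e^{aP}=\cos2b\;e^{2aP}+\sin2b\;Q_-.
\end{equation}
At $b=\frac\pi4$ this does not depend on $a$, so (c) and (d) fail. If
instead all four angles equal $\frac\pi4$, then $\Psi=PQ_+$. This matrix
exchanges $e_1$ and $e_4$, so it has the eigenvalue $-1$ and (e) fails.
\end{proof}

The proof is constructive. To find the angles of $U\in\Omega$, form
$\cay^{-1}U$ and apply the inverse of \eqref{eq:step} for
$r=1,\dots,d$. We refer to this as \emph{the elimination}. The second
formula in \eqref{eq:det} shows that, under Haar measure, the angles of
a threshold ordering are independent, with densities proportional to
$\cos^{\mu_r}\theta_r$. The first then expresses $\det(I+U)$ as a
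product of independent factors. Decompositions of that kind are known
from Neretin (2002) and Bourgade, Hughes, Nikeghbali \& Yor (2008).

\runin{Rows and columns}
In the lexicographic ordering the first three pairs on any four indices
form a star. In the \emph{column ordering}
$\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{1,4\},\dots$ they form a triangle.
Both are therefore threshold orderings. In fact they define the same
product, because two pairs with a common index appear in the same order
in both, while rotations in disjoint pairs commute. The fourth-order
method of Celledoni \& Iserles (2001) runs through the pairs
lexicographically from the centre outwards. The relabelling
$i\mapsto n+1-i$ turns this into the column ordering.

\runin{Parallel orderings}
A \emph{round} is a block of consecutive, mutually disjoint pairs.
Round-robin orderings consist of at most $n$ rounds. By contrast,
\emph{a threshold ordering needs at least $2n-3$ rounds}. To see this,
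let $p_r=\{i,j\}$ have $\mu_r>0$, and let $p_s=\{i,k\}$ be the last
earlier pair that meets it. If $\{j,l\}$ precedes $p_s$ and $l\ne k$,
then $\{k,l\}$ also precedes $p_s$, for otherwise $\{i,k\},\{j,l\}$
would precede $\{i,j\},\{k,l\}$. So, among the pairs before $p_s$, at
least as many contain $k$ as contain $j$. Hence $\mu_s\ge\mu_r-1$.
Starting from $\mu_d=2n-4$, we obtain a chain of at least $2n-3$ pairs,
each of which meets the previous one and lies in an earlier round. The
bound is attained by sorting the pairs according to $i+j$, which again
gives the lexicographic product.

\runin{Banded matrices}
The proof of (b) applies to an incomplete list of pairs, provided that
$\{k,l\}$ follows $\{i,j\}$ in the list whenever $i,j,k,l$ are distinct
and both $\{i,k\}$ and $\{j,l\}$ follow $\{i,j\}$. The pairs with
$0<j-i\le b$, in lexicographic order, have this property, since then
$j<k\le i+b$ and $i<l\le j+b$. Thus the palindromic products of these
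rotations, with angles in $(-\frac\pi2,\frac\pi2)$, are \emph{exactly}
the Cayley transforms of the skew-symmetric matrices with the same band.

\section{The size of the step}

From now on $n\ge3$, and the step size is absorbed in $B$. For any
ordering, $\Psi$ is a local diffeomorphism at the origin. Near $B=O$
there is therefore a unique analytic function $g$ such that $g(O)=0$ and
\begin{equation}\label{eq:g}
  \Psi(g(B))=\exp B.
\end{equation}
It is odd, so its expansion in homogeneous polynomials has the form
\begin{equation}\label{eq:series}
  g(B)=g^{[1]}(B)+g^{[3]}(B)+g^{[5]}(B)+\cdots.
\end{equation}
The time-symmetric approximant of order $2\ell$ is
\[
  \Psi_{2\ell}(B)=\Psi\bigl(g^{[1]}(B)+\dots+g^{[2\ell-1]}(B)\bigr),
\]
and $\Psi_2$ is the Strang splitting.

We attach two radii to an ordering. Let $T(\sigma)$ be the supremum of
those $a$ for which $g$ extends to a $C^1$ solution of \eqref{eq:g} on
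the ball $\|B\|<a$. Let $R(\sigma)$ be the supremum of those $a$ for
which \eqref{eq:series} converges uniformly on $\|B\|\le a$. Then
\[
  R(\sigma)\le T(\sigma).
\]
Indeed, if the $g^{[k]}$ are uniformly bounded on a ball, their
gradients are $O(k^2)$ there by Markov's inequality. By homogeneity the
differentiated series converges uniformly on every smaller ball, and
\eqref{eq:g} holds along each ray by analyticity.

Our upper bounds rest on one observation. Suppose that
$\|B\|<\min\{T(\sigma),\pi\}$. The differential of $\exp$ at $B$ is
invertible, so \eqref{eq:g} shows that $g(B)$ is not a critical point of
$\Psi$. Consequently $g$ is analytic on this ball. In particular,
\begin{equation}\label{eq:crit}
\parbox{0.82\textwidth}{if $\|B\|=1$, $g(tB)=t\gamma$ for small $t$, and
$t_0\gamma$ is a critical point of $\Psi$ for some $t_0\in(0,\pi)$, then
$T(\sigma)\le t_0$.}
\end{equation}

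\begin{theorem}\label{thm:gap}
Let $n\ge3$. If $\sigma$ is a threshold ordering then $T(\sigma)=\pi$.
Otherwise $T(\sigma)\le\frac\pi2$.
\end{theorem}

\begin{proof}
For a threshold ordering, $g=(\Psi|_{\mathcal Q})^{-1}\circ\exp$ is
analytic for $\|B\|<\pi$. Assume that $p_1=\{1,2\}$ and take
$B=\cos\phi\,F_{1,2}+\sin\phi\,F_{1,3}$. Then $\|B\|=1$ and
$\tanh\frac12tB=\tan(\frac t2)B$, so the first step of the elimination
gives
\[
  g_1(tB)=\arctan\bigl(\cos\phi\,\tan\tfrac t2\bigr).
\]
As $t\uparrow\pi$ this tends to $\frac\pi2$ if $\cos\phi>0$ and to
$-\frac\pi2$ if $\cos\phi<0$. There is therefore no continuous extension
to a larger ball.

If there is an obstruction, take $B=Q_-$ in \eqref{eq:lock}. The
coordinates of $\exp tB$ are $a=0$ and $b=\frac t2$, and they reach a
critical point at $t=\frac\pi2$. Now apply \eqref{eq:crit}.
\end{proof}

One obstruction thus halves the radius, at best. We next determine how
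much can be lost when there are many.

\begin{theorem}\label{thm:worst}
Let $n\ge3$. Every ordering obeys $R(\sigma)\ge\frac25n^{-1/2}$, and
there is an ordering with $T(\sigma)\le18n^{-1/2}$. If $\sigma$ is
chosen uniformly at random, then $T(\sigma)\to0$ in probability as
$n\to\infty$.
\end{theorem}

\begin{proof}
\emph{The lower bound.} Identify $\theta\in\mathbb C^d$ with
$\Theta=\sum_r\theta_rV_r$. Let $|\Theta|$ be the matrix of the moduli
of its entries, and let $\|\cdot\|_\infty$ be the maximum row sum norm.
The part of degree $k$ of $G_1\cdots G_d$ is a sum of distinct words of
length $k$ in the $\theta_rV_r$, with coefficients in $(0,1]$. It is
therefore bounded entrywise by $|\Theta|^k$. The same holds for the
reversed product, so the part of degree $k$ of $\Psi$ is bounded by
$(k+1)|\Theta|^k$. Hence
\[
  \tfrac14\bigl(\Psi(\theta)-\Psi(-\theta)\bigr)=\Theta+E(\Theta),
\]
where $E$ is holomorphic and skew-symmetric and, for
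$\|\Theta\|_\infty<\frac13$,
\[
  \|E(\Theta)\|_\infty\le\tfrac12\sum_{k=3,5,\dots}(k+1)3^{-k}
  =\tfrac{17}{192}<0.09.
\]
If $B$ is complex skew-symmetric and $\|B\|_\infty<\frac25$, then
$\|\frac12\sinh B\|_\infty<0.21$. So the map
$\Theta\mapsto\frac12\sinh B-E(\Theta)$ takes the ball
$\|\Theta\|_\infty<\frac13$ into $\|\Theta\|_\infty\le0.3$.

By the theorem of Earle \& Hamilton (1970), a holomorphic map of a
bounded domain in $\mathbb C^d$ into a compact subset of that domain has
a unique fixed point, to which its iterates converge. Our iterates,
started at $O$, are bounded and holomorphic in $B$, so the fixed point
is holomorphic in $B$. For small real $B$ it equals $g(B)$, by
\eqref{eq:g}. Cauchy's estimates now show that \eqref{eq:series}
converges uniformly on every smaller ball of the norm
$\|\cdot\|_\infty$. It remains to note that
$\|B\|_\infty\le n^{1/2}\|B\|$.

\emph{The upper bound.} For $n\le8$ it follows from
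Theorem~\ref{thm:gap}. Otherwise let $h=4^m\ge4$ be the largest power of
$4$ with $2h+1\le n$, so that $n\le8h$. Label $2h+1$ of the indices by
$0$, $x$ and $x'$, where $x\in\mathbb Z_2^{2m}$. For
$y\in\mathbb Z_2^{2m}$ let
\[
  A_y=\sum_xF_{x,(x+y)'},\qquad
  \epsilon(y)=(-1)^{y_1y_2+\dots+y_{2m-1}y_{2m}}.
\]
The function $\epsilon$ is the standard bent function (Rothaus 1976). It
is positive at $\frac12(h+\sqrt h)$ points. Each $A_y$ is supported on a
matching, and these matchings have no pair in common. On the indices
$x,x'$ we have $A_y=J\otimes\Pi_y$, where $\Pi_y$ is the symmetric
permutation matrix of translation by $y$. Hence all the $A_y$ commute.
Put
\[
  B=h^{-1/2}\sum_y\epsilon(y)A_y.
\]
The matrix $h^{-1/2}\sum_y\epsilon(y)\Pi_y$ is the $m$th Kronecker power
of the orthogonal $4\times4$ matrix
$\frac12(\Pi_{00}+\Pi_{01}+\Pi_{10}-\Pi_{11})$. Therefore $\|B\|=1$.

Choose an ordering that ends with the matchings for which
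$\epsilon(y)=-1$, then the pairs $\{0,x\}$, and then the matchings for
which $\epsilon(y)=1$. Keep the pairs of each matching together. Since
the $A_y$ commute, $g(tB)=t\gamma$, where $\gamma$ is the vector of
coefficients of $\frac12B$. The factors at the centre of the palindrome,
which come from the last group of matchings, multiply to
\[
  W=\exp\Bigl(t\,h^{-1/2}\sum_{\epsilon(y)=1}A_y\Bigr).
\]
This matrix fixes $e_0$, and it rotates the plane of $u=\sum_xe_x$ and
$u'=\sum_xe_{x'}$ through the angle $\frac12t(\sqrt h+1)$. At
$t_0=2\pi/(\sqrt h+1)$ we thus have $Wu=-u$. Let
$Z=\sum_xF_{0,x}=e_0u^\top-ue_0^\top$. If all the angles $\theta_{0,x}$
are increased from zero at unit speed, the derivative of $\Psi$ has the
factor $ZW+WZ$, which vanishes at $t_0$. By \eqref{eq:crit},
\[
  T(\sigma)\le t_0<2\pi\sqrt{8/n}<18n^{-1/2}.
\]

\emph{Random orderings.} Let $\sigma'$ be the ordering induced by
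$\sigma$ on a set of $k\ge3$ indices. For small $B$ supported on this
set, the angles of all other pairs vanish, by the uniqueness of $g$.
Since $T(\sigma)\le\pi$, analyticity shows that they vanish for all such
$B$ with $\|B\|<T(\sigma)$. Hence $T(\sigma)\le T(\sigma')$. Now fix $k$
and take $\lfloor n/k\rfloor$ disjoint sets of $k$ indices. A random
ordering induces independent uniform orderings on them. With probability
tending to one, some set carries an ordering with
$T(\sigma')\le18k^{-1/2}$. As $k$ is arbitrary, the proof is complete.
\end{proof}

\section{Approximants of high order}

For a threshold ordering the coordinates are analytic on the real ball
$\|B\|<\pi$, and one might expect \eqref{eq:series} to converge there.
Complex singularities prevent this when $n\ge4$. To locate them, let
$\mathcal K_z$, for $|z|<\pi$, be the convex hull of the curve
$\{\tan\frac12\lambda z:-1\le\lambda\le1\}$. This set is symmetric about
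the origin. Define
\begin{equation}\label{eq:rho}
  \rho=\min\{|z|:\ |z|<\pi,\ \ii\in\mathcal K_z\}.
\end{equation}
We check that the minimum exists and exceeds $\frac\pi2$, using
\[
  \tan\tfrac12(x+\ii y)=\frac{\sin x+\ii\sinh y}{\cos x+\cosh y}.
\]
If $|z|\le\frac\pi2$, all points of $\mathcal K_z$ have imaginary part
less than $1$. If $z=3+\frac12\ii$, the chord from
$\tan\frac12z\approx1.03+3.79\ii$ to
$-\tan\frac13z\approx-1.42-0.53\ii$ crosses the imaginary axis near
$1.98\ii$, so $\ii\in\mathcal K_z$. Finally, the condition
$\ii\in\mathcal K_z$ is closed in the disc. Thus
$\frac\pi2<\rho<3.05$. A numerical solution of \eqref{eq:rho} gives
$\rho\approx2.866$, attained near $z=2.83+0.46\ii$. The proofs do not
use these digits.

\begin{theorem}\label{thm:rho}
For the lexicographic ordering and $q=\|B\|/\rho<1$ we have
$|g_r^{[k]}(B)|\le4q^k$ for all $r$ and $k$, and
\begin{equation}\label{eq:err}
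  \|\Psi_{2\ell}(B)-\exp B\|\le4n(n-1)\frac{q^{2\ell+1}}{1-q^2},
  \qquad\ell\ge1.
\end{equation}
If $n\ge4$, then $R(\sigma)\le\rho$ for every ordering, with equality
for the lexicographic one.
\end{theorem}

\begin{proof}
\emph{The angles in terms of minors.} Let $C\in\so(n)$, and let
$\theta_{i,j}$ be the lexicographic angles of $\cay C$. Denote by $C_k$
the leading $k\times k$ submatrix of $C$, and by $\tau_{m,k}$ the
leading principal minor of order $m$ of $I-C_k^2$, with $\tau_{0,k}=1$.
We claim that
\begin{equation}\label{eq:tau}
  \tau_{m,k}=\prod_{i<j\le k}
  (\sec^2\theta_{i,j})^{\#(\{i,j\}\cap\{1,\dots,m\})},\qquad m\le k.
\end{equation}
In the column ordering, the first $\frac12k(k-1)$ steps of the
elimination act on $C_k$ without reference to the other entries. So the
$\theta_{i,j}$ with $j\le k$ are the angles of $\cay C_k$, and it is
enough to treat $k=n$.

Return to the lexicographic ordering and consider the step
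\eqref{eq:layer} for the pair $i<j$. In the matrix to which it is
applied, row $j$ vanishes in columns $1,\dots,i$ and row $i$ vanishes in
columns $1,\dots,j$. The matrix $M$ of Lemma~\ref{lem:step} is therefore
upper triangular. Its diagonal entries are $\cos\theta_{i,j}$ in places
$i$ and $j$, and $1$ elsewhere. By \eqref{eq:M}, the step multiplies the
leading minor of order $m$ of $I-C^2$ by the corresponding factor in
\eqref{eq:tau}. This proves the claim. With
$w_{m,k}=\tau_{m,k}/\tau_{m,k-1}$ we deduce that
\begin{equation}\label{eq:w}
  \sec^2\theta_{m,k}=w_{m,k}/w_{m-1,k},\qquad1\le m<k\le n.
\end{equation}

\emph{The minors at complex times.} Let $\|B\|=1$, $|z|<\rho$ and
$C=\tanh\frac12zB$. We show that
\begin{equation}\label{eq:nonzero}
  (1-s)\tau_{m,k-1}+s\tau_{m,k}\ne0,\qquad0\le s\le1,\quad1\le m<k.
\end{equation}
Let $H$ consist of the first $m$ columns of $I$, and let
$L=\diag(1,\dots,1,\sqrt s,0,\dots,0)$, with $\sqrt s$ in place $k$. The
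matrix $I-H^\top CL^2CH$ depends on $s$ through a term of rank at most
one. Its determinant is thus affine in $s$, and equals the left-hand
side of \eqref{eq:nonzero}. If it vanishes, there are vectors $x\ne0$
and $y$ with $y=LCHx$ and $x=H^\top CLy$. Then
\[
  v^*\begin{bmatrix}O&C\\C&O\end{bmatrix}v=\|x\|^2+\|y\|^2\ge\|v\|^2>0,
  \qquad v=\begin{bmatrix}Hx\\Ly\end{bmatrix}.
\]
So the numerical range of the block matrix contains a real number
$\ge1$. But this matrix is normal, and its eigenvalues have the form
$\pm\ii\tan\frac12\lambda z$ with $|\lambda|\le1$. Its numerical range
therefore lies in $\ii\mathcal K_z$. As $\mathcal K_z$ is convex and
symmetric, we obtain $\ii\in\mathcal K_z$, contrary to $|z|<\rho$. This
proves \eqref{eq:nonzero}. It follows that each $w_{m,k}$ is holomorphic
in the disc $|z|<\rho$ and omits $(-\infty,0]$.

\emph{The error bound.} We run the elimination on $\tanh\frac12zB$, and
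show by induction that the angles and the intermediate matrices extend
holomorphically to the disc. Let $f(z)$ be the entry to be removed at
the step $p_r=\{m,k\}$. By \eqref{eq:w} and the identity theorem,
$1+f^2=w_{m,k}/w_{m-1,k}$, which has no zeros. Hence
\[
  g_r(zB)=\int_0^z\frac{f'(\zeta)}{1+f(\zeta)^2}\,\mathrm d\zeta
\]
is holomorphic. So is the next matrix, because the inverse of
\eqref{eq:step} involves only $\cos g_r$ and $\tan g_r=f$.

Moreover, $\cos g_r=w_{m-1,k}^{1/2}\,w_{m,k}^{-1/2}$ with principal
square roots, so $\cos g_r$ is never a negative real number. Since
$\cos(\pm\pi+\ii y)=-\cosh y$ and $g_r(O)=0$, we conclude that
$|\operatorname{Re}g_r(zB)|<\pi$ in the disc. The Taylor coefficients
are real, so for $a<\rho$ and $j\ge1$
\[
  |g_r^{[j]}(B)|\,a^j=\frac1\pi\left|\int_0^{2\pi}
  \operatorname{Re}g_r(ae^{\ii\phi}B)\cos j\phi\,\mathrm d\phi\right|
  \le4.
\]
Letting $a\uparrow\rho$ gives the bound on the coefficients, and hence
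$R(\sigma)\ge\rho$. For real angles the factors in \eqref{eq:psi} are
orthogonal, so
$\|\Psi(\theta)-\Psi(\theta')\|\le2\sum_r|\theta_r-\theta_r'|$. Summing
the odd terms of degree at least $2\ell+1$ gives \eqref{eq:err}.

\emph{No ordering does better.} Let $n\ge4$. If $\sigma$ has an
obstruction, then $R(\sigma)\le\frac\pi2<\rho$ by
Theorem~\ref{thm:gap}. Otherwise assume that $p_1=\{1,3\}$, and let
$z_0$ attain the minimum in \eqref{eq:rho}. By Fenchel's theorem, the
convex hull of a connected plane set is the union of its chords
(Eggleston 1958). Hence
\[
  \ii=s\tan\tfrac12\lambda_1z_0+(1-s)\tan\tfrac12\lambda_2z_0
\]
for some $s\in[0,1]$ and $\lambda_1,\lambda_2\in[-1,1]$. Let $S$ be a
real symmetric $2\times2$ matrix with eigenvalues
$\lambda_1,\lambda_2$, whose unit eigenvectors have first components
$\sqrt s$ and $\sqrt{1-s}$. Let $B$ be $J\otimes S$, bordered by zeros.
Then $\|B\|\le1$, and the leading $4\times4$ block of $\tanh\frac12zB$
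is $J\otimes\tan\frac12zS$. The first step of the elimination gives
\[
  \tan g_1(zB)=s\tan\tfrac12\lambda_1z+(1-s)\tan\tfrac12\lambda_2z.
\]
If $R(\sigma)>\rho$, then $g_1(zB)$ is holomorphic in a disc containing
$z_0$. This is impossible, because the tangent omits the value $\ii$.
\end{proof}

For fixed $q<1$, an order $O(\log(n/\varepsilon))$ thus suffices for an
error $\varepsilon$. We have not determined $R(\sigma)$ for the other
threshold orderings.

\section{Rotations without coordinates}

An obstruction rules out a chart on $\mathcal Q$, but it does not by
itself prevent $\Psi$ from being onto. Take $n=4$ and the ordering
$\{1,2\}$, $\{3,4\}$, $\{1,3\}$, $\{2,4\}$, $\{1,4\}$, $\{2,3\}$. Each
of its three rounds supplies one free angle to each factor of the double
cover $\mathrm{SU}(2)\times\mathrm{SU}(2)$ of $\SO(4)$. In each factor
the palindrome is the usual parametrization of the unit quaternions by
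spherical coordinates, so $\Psi$ is onto. One might therefore hope that
every ordering is onto. This is false.

Let $n\ge6$. Begin with the pairs contained in $\{3,\dots,n\}$, in
lexicographic order. Continue with
\begin{equation}\label{eq:bad}
\begin{gathered}
  \{1,7\},\{2,7\},\dots,\{1,n\},\{2,n\},\\
  \{1,3\},\{2,4\},\{2,3\},\{2,5\},\{1,5\},\{1,6\},\{1,4\},\{2,6\},
\end{gathered}
\end{equation}
where the first line is empty if $n=6$, and finish with $\{1,2\}$.

\begin{lemma}\label{lem:plane}
There is a real $n\times2$ matrix $Y$, with orthonormal columns and a
nonsingular leading $2\times2$ block, which has the following property.
However the signs of its rows are changed, no sequence of rotations of
the pairs of rows \eqref{eq:bad}, applied in that order, annihilates the
rows $3,\dots,n$.
\end{lemma}

The proof is given in the appendix.

\begin{theorem}\label{thm:miss}
For $n\ge6$ and the above ordering, $\Psi(\RR^d)$ omits a nonempty open
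subset of $\SO(n)$.
\end{theorem}

\begin{proof}
The image is compact, so it is enough to find one rotation outside it.
Let $\Sigma=\diag(1,1,-1,\dots,-1)$ and
$U=(2YY^\top-I)\Sigma\in\SO(n)$, with $Y$ as in Lemma~\ref{lem:plane}.
Suppose that
\[
  U=\Psi(\theta)=KHG^2H'K'.
\]
Here $K$ is the product of the rotations in the first group of pairs,
$H$ is the product over \eqref{eq:bad}, $G$ is the rotation in
$\{1,2\}$, and a prime denotes the reversed product. Conjugation by
$\Sigma$ reverses the angles in $H$ and fixes $K'$. Hence
$H'=\Sigma H^{-1}\Sigma$ and
\begin{equation}\label{eq:rank}
  2YY^\top-I+KK'=KH(G^2\Sigma+I)H^{-1}K'.
\end{equation}
The matrix $G^2\Sigma+I$ vanishes outside its leading $2\times2$ block,
so the right-hand side has rank at most $2$. Write $KK'=\diag(I_2,L)$.
On the left-hand side, the leading $2\times2$ block is nonsingular and
its Schur complement is $L-I$. Therefore $L=I$.

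Now $L$ is a lexicographic palindrome in dimension $n-2$. By the first
formula in \eqref{eq:det}, all its angles are multiples of $\pi$, so $K$
is a diagonal matrix of signs. The left-hand side of \eqref{eq:rank}
reduces to $2YY^\top$. It follows that the columns of $H^{-1}KY$ lie in
the span of $e_1$ and $e_2$, which contradicts Lemma~\ref{lem:plane}.
\end{proof}

We have not classified the orderings for which $\Psi$ is merely onto,
and we do not know whether it can fail to be onto when $n=5$.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bourgade, P., Hughes, C. P., Nikeghbali, A. \& Yor, M. (2008),
  `The characteristic polynomial of a random unitary matrix: a
  probabilistic approach', \emph{Duke Math. J.} \textbf{145}, 45--69.
\item Celledoni, E. \& Iserles, A. (2001), `Methods for the
  approximation of the matrix exponential in a Lie-algebraic setting',
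  \emph{IMA J. Numer. Anal.} \textbf{21}, 463--488. We refer to the
  version arXiv:math/9904122.
\item Chv\'atal, V. \& Hammer, P. L. (1977), `Aggregation of
  inequalities in integer programming', \emph{Ann. Discrete Math.}
  \textbf{1}, 145--162.
\item Diaconis, P. \& Forrester, P. J. (2017), `Hurwitz and the origins
  of random matrix theory in mathematics', \emph{Random Matrices Theory
  Appl.} \textbf{6}, 1730001.
\item Earle, C. J. \& Hamilton, R. S. (1970), `A fixed point theorem for
  holomorphic mappings', \emph{Proc. Sympos. Pure Math.} \textbf{16},
  61--65.
\item Eggleston, H. G. (1958), \emph{Convexity}, Cambridge University
  Press.
\item Evangelista, F. A., Chan, G. K.-L. \& Scuseria, G. E. (2019),
  `Exact parameterization of fermionic wave functions via unitary
  coupled cluster theory', \emph{J. Chem. Phys.} \textbf{151}, 244112.
\item Golumbic, M. C. \& Goss, C. F. (1978), `Perfect elimination and
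  chordal bipartite graphs', \emph{J. Graph Theory} \textbf{2},
  155--163.
\item Jarlskog, C. (2005), `Recursive parameterisation and invariant
  phases of unitary matrices', arXiv:math-ph/0510034.
\item Moan, P. C. \& Niesen, J. (2008), `Convergence of the Magnus
  series', \emph{Found. Comput. Math.} \textbf{8}, 291--301.
\item Neretin, Yu. A. (2002), `Hua-type integrals over unitary groups
  and over projective limits of unitary groups', \emph{Duke Math. J.}
  \textbf{114}, 239--266.
\item Owren, B. \& Marthinsen, A. (2001), `Integration methods based on
  canonical coordinates of the second kind', \emph{Numer. Math.}
  \textbf{87}, 763--790.
\item Rothaus, O. S. (1976), `On ``bent'' functions', \emph{J. Combin.
  Theory Ser. A} \textbf{20}, 300--305.
\item Wei, J. \& Norman, E. (1964), `On global representations of the
  solutions of linear differential equations as a product of
  exponentials', \emph{Proc. Amer. Math. Soc.} \textbf{15}, 327--334.
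\item Zanna, A. \& Munthe-Kaas, H. Z. (2002), `Generalized polar
  decompositions for the approximation of the matrix exponential',
  \emph{SIAM J. Matrix Anal. Appl.} \textbf{23}, 840--862.
\end{list}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
We write the rows of $Y$ as column vectors $y_1,\dots,y_n\in\RR^2$. Let
$y_k=0$ for $k\ge7$, and put
\[
  y_5=\tfrac12\begin{bmatrix}1\\1\end{bmatrix},\qquad
  y_6=\tfrac1{\sqrt2}\begin{bmatrix}0\\1\end{bmatrix},\qquad
  A=I-y_6y_6^\top=\diag(1,\tfrac12),
\]
\[
  S_2=\varepsilon\begin{bmatrix}6&-3\\-3&4\end{bmatrix},\qquad
  S_1=A-y_5y_5^\top-S_2
  =\tfrac14\begin{bmatrix}3&-1\\-1&1\end{bmatrix}-S_2.
\]
For small $\varepsilon>0$ both $S_1$ and $S_2$ are positive definite. As
$\varepsilon\to0$, uniformly for $0\le\omega\le10\varepsilon$,
\[
  \varepsilon^{-1}S_2S_1^{-1}(A-\omega I)\to
  \begin{bmatrix}6&-3\\-3&4\end{bmatrix}
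  \begin{bmatrix}2&1\\2&3\end{bmatrix}
  =\begin{bmatrix}6&-3\\2&9\end{bmatrix}.
\]
The limit has trace $15$ and determinant $60$, so its eigenvalues are
not real. Fix $\varepsilon$ so small that
\begin{equation}\label{eq:noreal}
  S_2S_1^{-1}(A-\omega I)\ \text{ has no real eigenvalue for }\
  0\le\omega\le10\varepsilon.
\end{equation}
Choose $y_1,\dots,y_4$ with $y_1y_1^\top+y_3y_3^\top=S_1$ and
$y_2y_2^\top+y_4y_4^\top=S_2$. After rotating the pair $y_2,y_4$ if
necessary, $y_1$ and $y_2$ are linearly independent. Since
$\sum_ky_ky_k^\top=I$, the columns of $Y$ are orthonormal. Changing the
signs of rows affects none of the properties used below.

A rotation of two rows $a,b$ preserves their span and the matrix
$S=aa^\top+bb^\top$. If $S$ is nonsingular, then $a$ and $b$ are
linearly independent and $a^\top S^{-1}b=0$. Suppose now that the
rotations \eqref{eq:bad} annihilate the rows $3,\dots,n$. Each of these
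rows is rotated exactly twice, so it must vanish after its second
rotation.

For $k\ge7$, the rotation $\{1,k\}$ makes row $k$ a multiple of $y_1$,
and the rotation $\{2,k\}$ must annihilate it. As $y_1$ and $y_2$ are
independent, both angles are multiples of $\pi$. The first line of
\eqref{eq:bad} therefore only changes signs.

Let the rotation $\{1,3\}$ produce the rows $x,a$, and let $\{2,4\}$
produce the rows $b,w$. These four vectors are nonzero, and
\[
  a^\top S_1^{-1}x=0,\qquad b^\top S_2^{-1}w=0,\qquad
  \|w\|^2\le\operatorname{tr}S_2=10\varepsilon.
\]
The rotation $\{2,3\}$ annihilates $a$, so $a$ and $b$ are parallel.
Hence $S_1^{-1}x$ and $S_2^{-1}w$ are orthogonal to the same line, and
\begin{equation}\label{eq:par}
  S_2S_1^{-1}x\in\RR w.
\end{equation}
Next come $\{2,5\}$ and $\{1,5\}$. The second of them annihilates row
$5$, so row $1$ becomes a multiple $\tilde x$ of $x$. Let $v$ be row $2$
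at this stage. The first six rows are now $\tilde x,v,0,w,0,y_6$, up to
the sign of $y_6$, and therefore
\begin{equation}\label{eq:sum}
  \tilde x\tilde x^\top+vv^\top+ww^\top=A.
\end{equation}
After $\{1,6\}$, the rotation $\{1,4\}$ annihilates $w$, so $w$ is a
multiple of the final row $1$. The rotation $\{2,6\}$ annihilates row
$6$, so $v$ is a multiple of the final row $2$. These two final rows
form an orthogonal matrix, whence $v^\top w=0$. Applying \eqref{eq:sum}
to $w$ gives
\[
  (A-\|w\|^2I)w=(\tilde x^\top w)\,\tilde x\in\RR x.
\]
By \eqref{eq:par}, $w$ is a real eigenvector of
$S_2S_1^{-1}(A-\|w\|^2I)$. This contradicts \eqref{eq:noreal}.
\end{proof}

\end{document}
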